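# How Much Can Selecting Kernels Help? A Sharp Law for Test Error over Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse multiple kernel learning with an $l_0$ constraint chooses a few kernels and refits by regularized least squares. With the regularization taken from a finite grid, its output is one of finitely many, say $M$, linear functions of the labels. We determine how far such a choice can improve on the best single affine predictor, in worst-case squared test error over a convex class of targets. For any $l$ fixed inputs, any test distribution, and Gaussian noise or none, the improvement is at most a factor of order $\log M\cdot\log^2\min(M,l)$. This order is attained when $\log_2M\le l^{1/20}$, already in noiseless linear regression with i.i.d. Gaussian inputs. The largest possible gain from $M$ candidates is therefore $\Theta(\log^3M)$. For noiseless data, a polylogarithmic bound holds in every reflexive norm. Selecting $s$ of $N$ kernels at a fixed regularization gains at most $O(s\log N\log^2l)$. For noiseless data and the $l_1$ ball of any rank-one dictionary, a greedy rule gains a factor of order $s$ until it reaches the minimax risk.

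## 1 Introduction

Multiple kernel learning (MKL) rests on the hope that a kernel chosen with the labels predicts better than one chosen without them. Fixed combinations have often proved hard to beat [3], and Cortes [2] asked whether learning kernels helps at all. Sindhwani and Lozano [1] proposed to constrain the number of kernels directly, select them greedily, and refit with a single-kernel solver. Their formulation makes the question precise. Once the support is chosen, the predictor is linear in the labels, so everything it gains over a linear method comes from one discrete choice. How much can that choice be worth?

Two lines of work come close to this question. Oracle inequalities show that one can do nearly as well as the best of $M$ linear estimators [4, 5], but do not say how good that best estimator is. Lower bounds show that a *single* linear estimator is polynomially suboptimal on many convex classes [6, 7], but do not cover kernels chosen from the data.

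General comparisons are also known. On convex classes with Gaussian noise, affine rules are optimal up to a constant for estimating one linear functional [8]. For noiseless data and symmetric classes, they lose at most a factor $O(l)$ in squared error [9]. In that setting Ball's plank theorem [10] bounds the gain from $M$ affine rules by $O(M^2)$. Nonlinear Kolmogorov widths [11, 12] measure approximation by one of $M$ subspaces. They see only the range of an estimator, and miss the cost of extrapolating from the sample. That cost also matters for piecewise affine methods in inverse problems [13].

This paper makes three contributions.

- We bound the gain from selection by $O(\log M\log^2\min(M,l))$ for every convex class, every fixed set of inputs and every test distribution, with Gaussian noise or none (Theorem 1). No condition is placed on the kernels or on how they are selected. Any lower bound for affine estimators at those inputs thus extends to kernel selection, up to this factor.
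- We show that the whole expression, including its second factor, is sharp for $\log_2M\le l^{1/20}$ (Theorem 2). A choice of $b$ bits can reduce the test risk by a factor of order $b^3$.
- For noiseless data and $l_1$ balls of rank-one dictionaries, we show that the bound describes every individual problem up to logarithms (Theorem 3).

## 2 Selection Over an RKHS Dictionary

Let $k_1,\dots,k_N$ be bounded kernels and $x_1,\dots,x_l$ fixed inputs. For $S\subseteq\{1,\dots,N\}$, let $k_S=\sum_{j\in S}k_j$ have Gram matrix $\mathbf K_S$. Regularized least squares (RLS) returns

$$\hat f_{S,\lambda}=\sum_{i=1}^l\alpha_ik_S(\cdot,x_i),\qquad \boldsymbol\alpha=(\mathbf K_S+\lambda l\mathbf I)^{-1}\mathbf y. \tag{1}$$

The MKL-GOMP algorithm of [1] and the exact solution of its $l_0$-constrained objective both have this form.

We work in a more general model. Let $\mathcal F$ be a nonempty convex subset of a vector space. Let $T$ be a linear map from that space to $\mathbb R^l$, and $L$ a linear map from it to a Banach space $\mathcal E$. We observe

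$$\mathbf y=Tf+\sigma\xi,\qquad f\in\mathcal F,\quad \xi\sim N(0,\mathbf I_l),\quad\sigma\ge0,$$

and estimate $Lf$. In regression, $Tf=(f(x_i))_{i\le l}$, and $Lf$ is $f$ regarded as an element of $\mathcal E=L^2(P)$ for a test distribution $P$. The model also covers linear inverse problems. Adversarial noise from a convex set can be included as part of $f$.

An **$M$-rule** consists of $M$ affine maps $\mathbf y\mapsto b_i+A_i\mathbf y\in\mathcal E$ and a measurable, possibly randomized, selector $\hat\imath(\mathbf y)$. Define

$$R_M=\inf_{M\text{-rules}}\ \sup_{f\in\mathcal F}\ \mathbb E\,\|Lf-b_{\hat\imath}-A_{\hat\imath}\mathbf y\|^2. \tag{2}$$

Thus $R_1$ is the minimax affine risk. We write $R_\infty$ for the minimax risk over all estimators. The worst case is taken after the inputs are fixed, and the rules may depend on $\mathcal F,T,L,\sigma$.

Any method that returns (1) with $|S|\le s$ and $\lambda$ in a finite grid $\Lambda$ is an $M$-rule with $M\le(N+1)^s|\Lambda|$. This includes methods that cross-validate. Giving each selected kernel a $b$-bit weight multiplies $M$ by at most $2^{bs}$. Below, $c$ and $C$ denote positive absolute constants.

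## 3 Greedy Selection with a Fixed Linear Refit

The following procedure shows what a budget of $s$ selections can achieve. Let $\sigma=0$ and let $\mathcal E$ be a Hilbert space. Take rank-one kernels $k_j(x,z)=g_j(x)g_j(z)$. The unit ball of the $l_1$-MKL norm is then $\mathcal F=\operatorname{conv}\{\pm g_1,\dots,\pm g_N\}$.

---

► *Input*: Labels $\mathbf y$, dictionary $g_1,\dots,g_N$, budget $s$

► *Preparation, without labels*: Choose a linear map $A$ minimizing $\max_j\|Lg_j-ATg_j\|$. Set $v_j=Lg_j-ATg_j$.

► *Initialization*: Find $\tilde f\in\mathcal F$ with $T\tilde f=\mathbf y$. Set $v=L\tilde f-A\mathbf y$ and $\rho_0=0$.

► **for** $t=1,\dots,s$

1. *Kernel Selection*: Choose $u_t\in\{\pm v_1,\dots,\pm v_N\}$ maximizing $\langle u_t,\rho_{t-1}\rangle$.
2. *Update Residual*: Set $\rho_t=\rho_{t-1}+v-u_t$.

► *Output*: $A\mathbf y+\frac1s\sum_{t\le s}u_t$

---

**Remarks:** The output is one of at most $(2N)^s$ affine functions of $\mathbf y$. The loop is the classical greedy step of Jones [14] and Barron [15], in the equal-weight form used in herding [16]. It is run on the errors that the best linear rule makes on the dictionary. The preparation is a convex program and needs the inner products $\langle Lg_i,Lg_j\rangle$. The procedure is meant to show that the lower bound below is attained. It is not meant to improve on $\tilde f$.

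## 4 Theoretical Analysis

We first bound the gain from selection. We then show that the bound is sharp, both over all problems and, up to logarithms, on each noiseless $l_1$ ball of a rank-one dictionary. Full proofs are in the supplementary material.

### 4.1 An Upper Bound on the Gain

**Theorem 1.** *Let $\mathcal F$ be convex, let $M\ge1$, and put $h=\min(M,l)$.*

*(a) If $\mathcal E$ is a Hilbert space, then for every $\sigma\ge0$,*

$$R_1\le C\,\log(2M)\,\log^2(2h)\,R_M. \tag{3}$$

*(b) If $\mathcal E$ is any reflexive Banach space and $\sigma=0$, then $R_1\le C\log^3(2M)\log^2(2h)\,R_M$.*

In particular, every method that returns (1) with $|S|\le s$ and $\lambda\in\Lambda$ has worst-case test risk at least

$$\frac{c\,R_1}{\big(s\log(2N)+\log|\Lambda|\big)\log^2(2l)}. \tag{4}$$

The idea is to construct a random target on which each individual affine map is accurate with probability at most $1/(4M)$. If no affine map is good on all of $\mathcal F$, duality gives a distribution $\nu$ on which every map has large mean error. This remains true, in the form needed, after $O(\log M)$ directions of the error are discarded.

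The difficulty is that a map may be exact on most of $\nu$ and very wrong on rare draws, with the degree of rarity varying between maps. An equally weighted average of $O(\log M)$ draws would miss these errors. We instead use weights $1,\frac12,\frac13,\dots$, as in the series representation of 1-stable laws [17]. These detect every degree of rarity at once. Remaining inside $\mathcal F$ costs a harmonic sum, which we truncate at $h^2$ terms. Its square is the factor $\log^2(2h)$.

Neither convexity nor the noise assumption can simply be dropped. If $\mathcal F$ is the union of $M\ge3$ coordinate segments and $T$ has two generic rows, then $R_M=0<R_1$ without noise. If $y=f\pm1$ with a random sign and $|f|\le\frac12$, then $R_2=0<R_1$.

### 4.2 Sharpness in the Noiseless Setting

The harmonic sum might look like an artifact of the proof. It is necessary even when training and test inputs have the same distribution.

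**Theorem 2.** *There is an absolute constant $l_0$ with the following property. Let $l\ge l_0$, $5\le\log_2M\le l^{1/20}$ and $d=l+\lceil\sqrt l\rceil$. Draw $x_1,\dots,x_l$ independently from $P=N(0,\mathbf I_d)$. Let $\sigma=0$, $\mathcal E=L^2(P)$ and $\mathcal F=\{\langle w,\cdot\rangle:\|w\|_1\le1\}$. With probability at least $1-1/l$ over the inputs, $R_1>0$ and*

$$R_1\ge c\,\log M\,\log^2\min(M,l)\,R_M. \tag{5}$$

Together, Theorems 1(a) and 2 show that the supremum of $R_1/R_M$ over all convex problems with Hilbert loss is $\Theta(\log^3M)$.

The construction is an instance of kernel learning, with one linear kernel $k_j$ per feature. Each candidate is the limit, as $\Gamma\to\infty$, of interpolation with $\sum_{j\in J}k_j+\Gamma\sum_{j\notin J}k_j$. It makes no error on features outside $J$, and its error on features in $J$ grows as $J$ shrinks.

The selector gains twice. It chooses the *size* of $J$ among $K$ dyadic scales. An $l_1$ budget cannot be large at all these scales, and this saves a factor $K^2$. It also chooses the *position* of $J$ among $e^{O(m)}$ possibilities, which saves a factor $m$. Both choices together take $O(K+m)$ bits.

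### 4.3 The Value of $s$ Selections

**Theorem 3.** *In the setting of Section 3, the algorithm has worst-case risk at most $8R_\infty+8R_1/s$. Consequently, for $M=(2N)^s$ and all $T$ and $L$,*

$$c\left(R_\infty+\frac{R_1}{s\log(2N)\log^2(2l)}\right)\le R_M\le 8\left(R_\infty+\frac{R_1}{s}\right). \tag{6}$$

The upper bound is the standard greedy estimate. The new content is the lower bound. On these classes, no rule with the same number of affine pieces improves on the greedy guarantee by more than logarithmic factors, however coherent the dictionary is.

## 5 Worked Examples

We give two analytical examples and report no experiments.

### 5.1 One Linear Kernel per Feature

Let $\mathcal F=\{\langle w,\cdot\rangle:w\in\mathbb R^d,\ \|w\|_1\le1\}$, let $P$ be isotropic, and take any $l\le d/2$ inputs. For every $A$, the map $W=L-AT$ is an isometry on $\ker T$, which has dimension at least $d/2$. Hence $\|We_j\|^2\ge\frac12$ for some $j$. Testing at $\pm e_j$ gives $R_1\ge\frac12$.

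By (4), selecting $s$ kernels from *any* dictionary of size $N$, with a fixed $\lambda$, leaves risk at least $c/(s\log(2N)\log^2(2l))$. For noiseless Gaussian inputs, $R_\infty\le C\log(ed/l)/l$ with high probability [18]. Reaching that rate therefore requires $s\ge l/\mathrm{polylog}(d,N)$ kernels.

### 5.2 Regression with Corrupted Labels

Let $\mathbf y=\mathbf Xw+e$, where $w\in\mathbb R^r$ is arbitrary and $\|e\|_1\le1$. The loss is $\|\hat w-w\|_2^2$. Let $\mathbf X$ be an $l\times r$ standard Gaussian matrix with $l\ge Cr$. With high probability, $\|\mathbf X\|\le3\sqrt l$ and $\|\mathbf Xv\|_1\ge cl\|v\|_2$ for all $v$ [19]. The second bound gives $R_\infty\le C/l^2$.

An affine rule of finite risk must satisfy $A\mathbf X=\mathbf I$. Then $\|A\|_{\rm HS}^2\ge r/(9l)$, and so $R_1\ge r/(9l^2)$. By Theorem 1, an $M$-rule with risk $O(1/l^2)$ needs $\log(2M)=\Omega(r/\log^2l)$. For example, a method that deletes $s$ labels and then runs least squares needs $s=\Omega(r/\log^3l)$. Width bounds say nothing here, since a single rule already has all of $\mathbb R^r$ as its range.

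## 6 Conclusion

Over convex classes, with squared Hilbert loss and Gaussian noise or none, choosing among $M$ affine predictors reduces the worst-case risk by at most $O(\log M\log^2\min(M,l))$. This order is attained for $\log_2M\le l^{1/20}$. For sparse MKL it limits the benefit of $s$ kernels to a factor $s$, up to logarithms. Three questions remain open here: the sharp exponent in Theorem 1(b), the exact law when $\log M$ approaches $l$, and the case of kernel weights with unlimited precision.

## References

[1] V. Sindhwani and A. C. Lozano. Non-parametric group orthogonal matching pursuit for sparse learning with multiple kernels. In *NIPS*, 2011.

[2] C. Cortes. Can learning kernels help performance? Invited talk, *ICML*, 2009.

[3] M. Kloft, U. Brefeld, S. Sonnenburg, and A. Zien. $l_p$-norm multiple kernel learning. *JMLR*, 12, 2011.

[4] S. Arlot and F. Bach. Data-driven calibration of linear estimators with minimal penalties. In *NIPS*, 2009.

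[5] P. C. Bellec. Optimal bounds for aggregation of affine estimators. *Ann. Statist.*, 46, 2018.

[6] D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 26, 1998.

[7] S. Hayakawa and T. Suzuki. On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces. *Neural Networks*, 123, 2020.

[8] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22, 1994.

[9] J. Creutzig and P. Wojtaszczyk. Linear vs. nonlinear algorithms for linear problems. *J. Complexity*, 20, 2004.

[10] K. Ball. The plank problem for symmetric bodies. *Invent. Math.*, 104, 1991.

[11] V. N. Temlyakov. Nonlinear Kolmogorov widths. *Math. Notes*, 63, 1998.

[12] G. Petrova and P. Wojtaszczyk. On the entropy numbers and the Kolmogorov widths. arXiv:2203.00605, 2022.

[13] A. Cohen, W. Dahmen, O. Mula, and J. Nichols. Nonlinear reduced models for state and parameter estimation. *SIAM/ASA J. Uncertain. Quantif.*, 10, 2022.

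[14] L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 20, 1992.

[15] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39, 1993.

[16] Y. Chen, M. Welling, and A. Smola. Super-samples from kernel herding. In *UAI*, 2010.

[17] R. LePage, M. Woodroofe, and J. Zinn. Convergence to a stable distribution via order statistics. *Ann. Probab.*, 9, 1981.

[18] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] P. Wojtaszczyk. *Banach Spaces for Analysts*. Cambridge University Press, 1991.

[21] R. A. DeVore. Nonlinear approximation. *Acta Numerica*, 7, 1998.

---

# Supplementary Material

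## A Proof of Theorem 1

We may assume $R_M<\infty$. Translation does not change any $R_M$, so assume $0\in\mathcal F$. Fix $R>R_M$ and an $M$-rule with worst-case risk at most $R$. Put

$$\varepsilon=\sqrt{2R},\qquad m=\lceil2\log_2(8M)\rceil\ge6,\qquad H=\sum_{n\le h^2}\frac1n\le1+2\ln h,\qquad W_A=L-AT.$$

Say that a map $(b,A)$ of the rule *succeeds* if $\|W_Af-\sigma A\xi-b\|\le\varepsilon$. By Markov's inequality, for each $f\in\mathcal F$ some map succeeds with probability at least $\frac12$. Hence:

> $(*)$ There is no random $f\in\mathcal F$, independent of $\xi$, for which each of the $M$ maps succeeds with probability at most $1/(4M)$.

### A.1 Two Lemmas

Let $|\cdot|$ be the gauge of $\mathcal F-\mathcal F$, a seminorm on $\operatorname{span}\mathcal F$. It satisfies $|g|\le1$ on $\mathcal F$. The first lemma is a form of the classical result on linear functionals [8].

**Lemma 1.** *(i) If $g\in\operatorname{span}\mathcal F$ and $Tg=0$, then $\|Lg\|\le2\varepsilon|g|$.*

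*(ii) For each $\varphi\in\mathcal E^*$ with $\|\varphi\|\le1$, there is $z\in\mathbb R^l$ such that $\sigma\|z\|\le2\varepsilon$ and $|\varphi(Lg)-\langle z,Tg\rangle|\le2\varepsilon$ for all $g\in\mathcal F$.*

*Proof.* Let $u,v\in\mathcal F$ satisfy $\|T(u-v)\|\le\sigma$. By Pinsker's inequality, the two laws of $\mathbf y$ have total variation distance at most $\frac12$. The squared distances from any point to $Lu$ and $Lv$ sum to at least $\frac12\|L(u-v)\|^2$. Therefore $2R\ge\frac14\|L(u-v)\|^2$, that is, $\|L(u-v)\|\le2\varepsilon$. Scaling gives (i). For $\sigma>0$ it also gives

$$\|Lg\|\le2\varepsilon\big(|g|+\|Tg\|/\sigma\big)\qquad\text{on }\operatorname{span}\mathcal F.$$

For $\sigma>0$, use Hahn–Banach to extend the functional $(g,Tg)\mapsto\varphi(Lg)$ to $\operatorname{span}\mathcal F\times\mathbb R^l$, dominated by $2\varepsilon(|g|+\|y\|/\sigma)$. The extension has the form $\psi(g)+\langle z,y\rangle$, where $|\psi(g)|\le2\varepsilon|g|$ and $\sigma\|z\|\le2\varepsilon$. This proves (ii).

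For $\sigma=0$, extend $\varphi\circ L$ from $\ker T\cap\operatorname{span}\mathcal F$ to a functional $\psi$ dominated by $2\varepsilon|\cdot|$. Then $\varphi\circ L-\psi$ vanishes on that kernel, so it factors through $T$. ∎

Call $w_1,\dots,w_m$ *$\delta$-separated* if each is at distance at least $\delta$ from the span of its predecessors. Set $\delta=10\varepsilon/\sqrt m$ in case (a) and $\delta=4\varepsilon$ in case (b). Throughout, the coefficients denoted by $a$ are independent and uniform on $[0,1]$.

**Lemma 2.** *If $w_1,\dots,w_m$ are $\delta$-separated, then $\mathbb P(\|\sum_ja_jw_j-v\|\le\varepsilon)\le2^{-m}$ for every $v\in\mathcal E$.*

*Proof.* In case (a), the map $a\mapsto\sum_ja_jw_j$ has Jacobian at least $\delta^m$. An $m$-dimensional ball of radius $\varepsilon$ has volume at most $(5\varepsilon/\sqrt m)^m$. The ratio is at most $2^{-m}$.

In case (b), choose norm-one functionals $\varphi_j$ that vanish on $w_1,\dots,w_{j-1}$ and satisfy $\varphi_j(w_j)\ge\delta$. The matrix $(\varphi_j(w_i))$ is triangular, with determinant at least $\delta^m$. On the event in question it maps $a$ into a fixed cube of side $2\varepsilon$. The probability is at most $(2\varepsilon/\delta)^m=2^{-m}$. ∎

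### A.2 Proof of Part (a)

Let $\Theta=168\sqrt m\,H\varepsilon$. We show that some $A$ satisfies

$$\|W_Af\|+\sigma\|A\|_{\rm HS}\le\Theta\qquad\text{for all }f\in\mathcal F. \tag{7}$$

This gives $R_1\le\Theta^2=2\cdot168^2\,mH^2R$, and (3) follows as $R\downarrow R_M$. Suppose that no such $A$ exists. We will contradict $(*)$.

**Step 1: A distribution that is hard for every linear map.** It suffices to consider maps $A$ that vanish on $(\operatorname{span}T\mathcal F)^\perp$. Indeed, composing $A$ with the projection onto $\operatorname{span}T\mathcal F$ preserves $W_A$ on $\mathcal F$ and does not increase $\|A\|_{\rm HS}$.

For each $f$, the maps satisfying (7) at $f$ form a closed convex set. Finitely many $f$ whose images span $T\mathcal F$ already give a bounded intersection, which is weakly compact. Hence there is a finite $F\subseteq\mathcal F$ on which (7) cannot hold simultaneously.

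Consider the vectors in $\mathbb R^F$ that dominate the left side of (7), coordinatewise, for some $A$. They form a convex set disjoint from $(-\infty,\Theta)^F$. Separating the two sets gives a probability distribution $\nu$ on $F$ with

$$\mathbb E_{g\sim\nu}\|W_Ag\|+\sigma\|A\|_{\rm HS}\ge\Theta\qquad\text{for all }A. \tag{8}$$

Let $U\subseteq\mathcal E$ have an orthonormal basis $(u_j)$ of size at most $3m$. Let $z_j$ be given by Lemma 1(ii) for the functional $\langle u_j,\cdot\rangle$. Put $A'=P_{U^\perp}A+\sum_ju_j\langle z_j,\cdot\rangle$, where $P_{U^\perp}$ is the orthogonal projection. For $g\in\mathcal F$,

$$\|W_{A'}g\|\le\operatorname{dist}(W_Ag,U)+2\varepsilon\sqrt{3m},\qquad \sigma\|A'\|_{\rm HS}\le\sigma\|P_{U^\perp}A\|_{\rm HS}+2\varepsilon\sqrt{3m}.$$

Applying (8) to $A'$ gives, for every $A$ and every such $U$,

$$\mathbb E_{g\sim\nu}\operatorname{dist}(W_Ag,U)+\sigma\|P_{U^\perp}A\|_{\rm HS}\ge\Theta-7\sqrt m\,\varepsilon. \tag{9}$$

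Our random target will be $f=f'+f''$, where $f'$, $f''$ and $\xi$ are independent. Each of $f'$ and $f''$ will be a nonnegative combination of elements of $F$ with total weight at most $\frac12$. Since $0\in\mathcal F$, this ensures $f\in\mathcal F$.

Call a map of the rule *eliminated* if it succeeds with probability at most $1/(4M)$. All the small-ball bounds below are uniform in the center of the ball. We may therefore apply each one conditionally on all the other randomness.

**Step 2: Removing very large errors.** We construct $f'$ so that each map $(b,A)$ of the rule is either eliminated or has a subspace $U_1$, of dimension at most $m$, with

$$\operatorname{dist}(W_Ag,U_1)\le16h^2\varepsilon\qquad\text{for all }g\in F. \tag{10}$$

*Case $h=M$.* Let $f_i\in F$ maximize $\|W_{A_i}f_i\|$, and put $f'=\frac1{2M}\sum_{i\le M}a_if_i$. If $\|W_{A_i}f_i\|\ge16M^2\varepsilon$, condition on everything except $a_i$. Map $i$ then succeeds with probability at most $2\varepsilon/(8M\varepsilon)=1/(4M)$. Otherwise (10) holds with $U_1=\{0\}$.

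*Case $h=l<M$.* Choose $f_1,\dots,f_{l'}\in F$, with $l'\le l$, whose images under $T$ form a basis of $\operatorname{span}TF$ of maximal volume. By Cramer's rule, each $g\in F$ can be written

$$g=g'+\sum_j\gamma_jf_j,\qquad |\gamma_j|\le1,\quad Tg'=0.$$

Here $|g'|\le l+1$, so Lemma 1(i) gives $\|W_Ag'\|=\|Lg'\|\le4l\varepsilon$.

Put $f'=\frac1{2l}\sum_ja_jf_j$. For a given $A$, repeatedly pick one of the vectors $W_Af_j/(2l)$ that is at distance at least $\delta$ from the span of those already picked. If $m$ picks are possible, Lemma 2 eliminates the map. Otherwise let $U_1$ be the span of the picks. Then $\operatorname{dist}(W_Af_j,U_1)\le2l\delta$ for every $j$, and so

$$\operatorname{dist}(W_Ag,U_1)\le4l\varepsilon+2l^2\delta\le16l^2\varepsilon.$$

**Step 3: Removing large variance.** Let $s_1\ge s_2\ge\cdots$ be the singular values of $\sigma A$, padded with zeros. For every $v$, a Gaussian integral gives

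$$\mathbb P(\|\sigma A\xi-v\|\le\varepsilon)\le e^{1/2}\,\mathbb E\,e^{-\|\sigma A\xi-v\|^2/(2\varepsilon^2)}\le e^{1/2}\prod_j\big(1+s_j^2/\varepsilon^2\big)^{-1/2}.$$

Suppose that $\sum_{j>m}s_j^2\ge m\varepsilon^2$. Then $\sum_j\min(1,s_j^2/\varepsilon^2)\ge m$, as one sees by treating $s_m\ge\varepsilon$ and $s_m<\varepsilon$ separately. Since $1+x\ge2^{\min(1,x)}$ for $x\ge0$, the probability above is at most $e^{1/2}2^{-m/2}\le1/(4M)$. The map is eliminated.

Otherwise, the leading left singular vectors span a subspace $U_2$ of dimension at most $m$ with $\sigma\|P_{U_2^\perp}A\|_{\rm HS}\le\sqrt m\,\varepsilon$.

**Step 4: Harmonic weights.** Let $\alpha=1/(4mH)$. Draw $g_{pn}$ independently from $\nu$, and put

$$f''=\alpha\sum_{p=1}^{2m}\ \sum_{n=1}^{h^2}\frac{a_{pn}}{n}\,g_{pn}.$$

The total weight is at most $\frac12$. Fix a map that was not eliminated in Steps 2 and 3. For a subspace $U\supseteq U_1+U_2$ of dimension at most $3m$, define

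$$Z_U=\alpha\operatorname{dist}(W_Ag,U)/\delta,\qquad g\sim\nu.$$

By (10), $Z_U\le16h^2\varepsilon\alpha/\delta\le h^2$. By (9) and Step 3,

$$\mathbb EZ_U\ge\frac{\alpha(\Theta-8\sqrt m\,\varepsilon)}{\delta}\ge\frac{\alpha\cdot160\sqrt m\,H\varepsilon}{\delta}=4.$$

These two bounds give

$$\sum_{n=1}^{h^2}\mathbb P(Z_U\ge n)=\mathbb E\lfloor Z_U\rfloor\ge3. \tag{11}$$

Start with $U=U_1+U_2$ and examine the rounds $p=1,\dots,2m$ in order. In round $p$, look for an $n$ such that $(\alpha/n)W_Ag_{pn}$ is at distance at least $\delta$ from $U$. If there is one, pick the first such vector and add it to $U$. Stop after $m$ picks. The dimension of $U$ never exceeds $3m$.

Given the earlier rounds, (11) shows that a round yields no pick with probability at most

$$\prod_{n\le h^2}\big(1-\mathbb P(Z_U\ge n)\big)\le e^{-3}.$$

Making fewer than $m$ picks requires at least $m$ such rounds. This has probability at most $\binom{2m}{m}e^{-3m}\le2^{-m}$.

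Otherwise we obtain $m$ vectors that are $\delta$-separated. They were chosen using only the $g_{pn}$, so their coefficients $a_{pn}$ are still independent and uniform. By Lemma 2, the conditional probability of success is at most $2^{-m}$. The total probability of success is therefore at most $2^{1-m}\le1/(4M)$.

Every map is now eliminated, contradicting $(*)$. This proves (a). ∎

### A.3 Proof of Part (b)

Now $\sigma=0$ and $\delta=4\varepsilon$. Take $\Theta=134\,m^{3/2}H\varepsilon$ and omit all noise terms. Reflexivity provides the weak compactness in Step 1, so (8) holds as before.

We replace (9) using two classical facts [20]. Let $\dim U\le2m$.

- By the Kadets–Snobar theorem, there is a projection $Q$ onto $U$ with $\|Q\|\le\sqrt{2m}$.
- By Auerbach's lemma, $U$ has a basis of unit vectors $u_j$ whose dual functionals $\varphi_j$ have norm one.

Lemma 1(ii) gives vectors $z_j$ with $|\varphi_j(QLg)-\langle z_j,Tg\rangle|\le2\varepsilon\sqrt{2m}$ on $\mathcal F$. For $A'=(I-Q)A+\sum_ju_j\langle z_j,\cdot\rangle$, we have

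$$W_{A'}g=(I-Q)W_Ag+\sum_ju_j\big(\varphi_j(QLg)-\langle z_j,Tg\rangle\big).$$

Therefore

$$\|W_{A'}g\|\le(1+\sqrt{2m})\operatorname{dist}(W_Ag,U)+2(2m)^{3/2}\varepsilon\le2\sqrt m\operatorname{dist}(W_Ag,U)+6m^{3/2}\varepsilon.$$

By (8), $\mathbb E_\nu\operatorname{dist}(W_Ag,U)\ge64mH\varepsilon$.

Step 2 is unchanged, since $4l\varepsilon+2l^2\delta\le16l^2\varepsilon$ still holds. Step 3 is not needed, and we take $U_2=\{0\}$. In Step 4 the subspaces have dimension at most $2m$, and again $Z_U\le h^2$ and $\mathbb EZ_U\ge4$. The same contradiction gives $R_1\le2\cdot134^2\,m^3H^2R$. ∎

## B Proof of Theorem 2

Identify $\langle w,\cdot\rangle$ with $w$, so that the loss between linear functions is the squared Euclidean distance. Let $\mathbf X$ be the $l\times d$ input matrix, and let $r=d-l$. Almost surely $\dim\ker\mathbf X=r$.

**The affine risk.** For any $A$, the map $W_A$ is an isometry on $\ker\mathbf X$. Hence $\sum_j\|W_Ae_j\|^2\ge r$, and $\|W_Ae_j\|^2\ge r/d$ for some $j$. An intercept cannot reduce the error at both $e_j$ and $-e_j$. Thus

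$$R_1\ge r/d. \tag{12}$$

**The candidate sets.** Let $m$ now denote the largest power of two with $3m+2\le\log_2M$. Put

$$K=\min\{m,\lfloor\tfrac1{16}\log_2l\rfloor\},\qquad q=4m\,2^K.$$

For large $l$ we have $q\le l^{1/8}$, $m\ge c\log M$ and $K\ge c\log\min(M,l)$. Partition the $d$ features into $q$ *blocks*, each of size at least $d/(2q)$.

Consider the $K$ integers $t$ with $4m<2^t\le q$. For each such $t$, divide the blocks into $2^t$ *cells* with equally many blocks. Divide these cells into *batches* of $2m$ cells. A *candidate* $J$ is the union of $m$ cells from a single batch. It contains $q/\beta_J$ blocks, where $\beta_J=2^t/m$. The number of candidates is at most

$$\sum_t\frac{2^t}{2m}\,4^m\le2^{K+2}4^m\le M.$$

**Lemma 3.** *Suppose the blocks have masses $p_b\ge0$ with $\sum_bp_b\le1$. Then some candidate satisfies*

$$\beta_J^2\sum_{b\subseteq J}p_b^2\le\frac{784}{mK^2}.$$

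*Proof.* Sort the masses as $p_{(1)}\ge p_{(2)}\ge\cdots$, padded with zeros. Let $e_t=\big(\sum_{i>2^{t-2}}p_{(i)}^2\big)^{1/2}$. We first prove a Stechkin-type bound [21].

For $j\ge1$, put $\pi_j=\sum_{2^{j-1}<i\le2^j}p_{(i)}$. If $i>2^j$, then $p_{(i)}\le2^{1-j}\pi_j$. Summing over dyadic ranges gives $e_t\le\sum_{j\ge t-2}2^{1-j/2}\pi_j$. Therefore

$$\sum_t2^{t/2}e_t\le2\sum_j\pi_j\sum_{t\le j+2}2^{(t-j)/2}\le14.$$

So one of the $K$ values of $t$ satisfies $2^te_t^2\le196/K^2$.

Fix this $t$. At most a quarter of the $2^t$ cells contain one of the $2^{t-2}$ heaviest blocks. Over the remaining cells, the squared masses sum to at most $e_t^2$. Hence at most $2^{t-2}$ of those cells have $\sum p_b^2>4e_t^2/2^t$.

At least half of all cells therefore have $\sum p_b^2\le4e_t^2/2^t$, and some batch contains $m$ such cells. Their union $J$ satisfies

$$\beta_J^2\sum_{b\subseteq J}p_b^2\le\frac{4^t}{m^2}\cdot m\cdot\frac{4e_t^2}{2^t}\le\frac{784}{mK^2}.\qquad∎$$

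**The candidate estimators.** The subspace $\ker\mathbf X$ is uniformly distributed. We may therefore realize it as the range of a $d\times r$ standard Gaussian matrix $G$. Write $G_j$ for a row of $G$, and $G_J$ for the submatrix of rows in $J$.

We use two standard bounds [18, 19]. The singular values of an $n\times r$ standard Gaussian matrix with $n\ge r$ lie within $\sqrt r+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$. Norms and inner products of Gaussian vectors obey Bernstein's inequality. Here $r/q^2\ge l^{1/4}$, and every block has at least $l^{7/8}/2$ rows. For large $l$, a union bound shows that all of the following hold with probability at least $1-1/l$:

- $\|G\|\le3\sqrt d$;
- $G_b^\top G_b\succeq\frac{d}{8q}\mathbf I$ for every block $b$;
- $\|G_j\|^2\le2r$ and $|\langle G_j,G_{j'}\rangle|\le r/q$ for all $j\ne j'$.

On this event, define

$$\hat w_J(\mathbf y)=\arg\min\{\|w'_J\|_2:\mathbf Xw'=\mathbf y\}.$$

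This is linear in $\mathbf y$. Writing $w'=w-Gz$ and minimizing over $z$ shows that its error at $w$ is

$$W_Jw=G\,(G_J^\top G_J)^{-1}G_J^\top w_J.$$

In particular, $W_J$ is the identity on $\ker\mathbf X$.

Let $\|w\|_1\le1$, and let $p_b$ be the $l_1$ mass of $w$ on block $b$. The properties of $G$ give $G_J^\top G_J\succeq\frac d{8\beta_J}\mathbf I$ and

$$\|G_J^\top w_J\|_2^2\le2r\|w_J\|_2^2+\frac rq\|w_J\|_1^2\le3r\sum_{b\subseteq J}p_b^2.$$

It follows that

$$\|W_Jw\|_2^2\le9d\left(\frac{8\beta_J}d\right)^2\cdot3r\sum_{b\subseteq J}p_b^2=1728\,\frac rd\,\beta_J^2\sum_{b\subseteq J}p_b^2.$$

By Lemma 3, every $w$ in the unit $l_1$ ball has a candidate $J$ with

$$\|W_Jw\|_2^2\le\eta^2:=1728\cdot784\cdot\frac{r}{d\,mK^2}. \tag{13}$$

**The selector.** Given $\mathbf y$, choose the first $J$ for which some $w'$ satisfies

$$\|w'\|_1\le1,\qquad \mathbf Xw'=\mathbf y,\qquad \|W_Jw'\|_2\le\eta.$$

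For each $J$, the set of such $\mathbf y$ is compact, so the selector is measurable. By (13), a choice exists whenever $\mathbf y=\mathbf Xw$ with $\|w\|_1\le1$.

The vector $(w-w')/2$ lies in both the unit $l_1$ ball and $\ker\mathbf X$. Every candidate's error map fixes it, so (13) gives $\|w-w'\|_2\le2\eta$. Therefore

$$\|W_Jw\|_2\le\|W_Jw'\|_2+\|w-w'\|_2\le3\eta.$$

Thus $R_M\le9\eta^2$. Together with (12), this gives $R_1\ge c\,mK^2R_M$, which is (5). ∎

## C Proof of Theorem 3

Since $\mathcal F$ is symmetric, dropping the intercept of an affine rule does not increase its worst-case error. The error of a linear rule is largest at a vertex of $\mathcal F$. Hence $\max_j\|v_j\|^2=R_1$.

The vector $v=L\tilde f-AT\tilde f$ lies in $\operatorname{conv}\{\pm v_j\}$. The selection step therefore ensures $\langle\rho_{t-1},v-u_t\rangle\le0$, and so

$$\|\rho_t\|^2\le\|\rho_{t-1}\|^2+\|v-u_t\|^2\le\|\rho_{t-1}\|^2+4R_1.$$

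The output equals $L\tilde f-\rho_s/s$, and $\|\rho_s/s\|^2\le4R_1/s$.

The targets $f$ and $\tilde f$ both lie in $\mathcal F$ and produce the same labels. The risks of any estimator at these two targets sum to at least $\frac12\|Lf-L\tilde f\|^2$. Hence $\|Lf-L\tilde f\|^2\le4R_\infty$, and the squared error of the output is at most $8R_\infty+8R_1/s$.

The algorithm is an $M$-rule with $M=(2N)^s$, which proves the upper bound in (6). The lower bound follows from $R_M\ge R_\infty$ and Theorem 1(a). ∎
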